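# Tight Global Rates for Affine-invariant Cubic Newton with Weak Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton boosting and greedy Newton coordinate descent replace the Newton direction by its best approximation in a restricted family. For losses that are semi-strongly self-concordant with constant $C$, Zozoulenko, Falkowski, Cass and Gonon proved that one such scheme, weak-AICN, converges at the rate $\mathcal O(CD^3/\Theta^4k^2)$. Here $\Theta$ is an average cosine angle and $D$ is an assumed bound on the local radius of the iterates. We determine the worst-case complexity of this scheme up to absolute constants. The radius assumption is redundant, convergence is globally linear, and the $1/k^2$ term needs only $\Theta^3$. With learning rate $\eta$, angles at least $\theta$, initial gap $\Delta_0$ and $G=\min\{C^2\Delta_0,(CD)^{4/3}\}\ge1$, a small accuracy $\varepsilon$ is reached in
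$$\mathcal O\!\left(\frac{G^{5/8}}{\eta\,\theta^{3/2}}+\frac{G^{1/2}+\ln(G/(C^2\varepsilon))}{\eta\,\theta^{2}}\right)$$
iterations. The bound also holds with path-averaged angles. For every learning rate and every $\theta$ below an absolute constant, we prove a matching lower bound using coordinate weak learners. Exact line search does not improve the order.

## 1 Introduction

Second-order boosting fits a weak learner to the Newton direction and adds a multiple of it to the current model. A global guarantee for such a method has to account for the variation of the Hessian and for the error of the fit. Zozoulenko et al. [1] treat both in the local Hessian norm. Their scheme, weak-AICN, extends the Affine-Invariant Cubic Newton method of Hanzely et al. [3]. If the cosine angles between weak and exact Newton directions are at least $\theta$, their main result [1, Theorem 3.10] gives accuracy $\varepsilon$ after an initial phase and
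$$\mathcal O\!\left(\frac1{\eta\theta^2}\sqrt{\frac{CD^3}{\varepsilon}}\right)$$
further iterations.

This estimate is polynomial in $1/\varepsilon$, and it presupposes a bound $D$ on the future iterates. The linear rates in [1] require either an extra Hessian-dominance hypothesis or a gradient that is small compared with every cosine angle. No lower bound is given there.

We find the true order of the worst-case iteration count, for the same algorithm and the same class of losses. It contains two different powers of the angle, and each has its own exponent of the problem size.

**Contributions:**

- **Removal of two assumptions.** Semi-strong self-concordance alone implies a bounded local radius and Hessian dominance (Proposition 3.1).
- **Faster global convergence.** We prove an explicit bound that is logarithmic in $1/\varepsilon$ and depends on path-averaged angles (Theorem 3.3).
- **A matching lower bound.** The bound is attained simultaneously in $C,D,\Delta_0,\varepsilon,\eta$ and $\theta$ (Theorem 3.7). The examples use a fixed family of weak learners, fitted exactly.
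- **Line search.** Exact line search along the weak Newton direction has the same worst-case order as weak-AICN with $\eta=1$.

### 1.1 Related Work

**Boosting:** Linear rates for smooth, strongly convex losses appear in [6, 7]. Gradient-regularized Newton boosting has an $\mathcal O(1/k^2)$ rate when the Hessian is Lipschitz [2]. The closest work is [1], from which we take the algorithm, the one-step descent estimate and the idea of averaging angles along the path.

**Newton's method under self-concordance:** AICN has rate $\mathcal O(CD^3/k^2)$ [3], and a sketched version has a similar rate [4]. Global linear rates for these methods were obtained under relative convexity [4], or under finite relative size and bounded Hessian change [5]. For general self-concordant functions, the classical bound on the damped Newton phase is $\mathcal O(C^2\Delta_0)$ [8]; see [9, 10] for inexact and block versions. Proposition 3.1 follows the classical route of integrating a curvature bound along a line [8], starting from a stronger curvature bound.

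**Worst-case constructions:** Prescribing a trajectory and then building a dictionary that produces it is an established technique for matching pursuit; see [11] and its references. Convex counterexamples with spiralling trajectories appear in [12]. Our curve superposes circles at geometric scales, in the manner of Assouad's embeddings [13]. The idea of a convex function whose Hessian behaves like a power of the distance to a set is found in [14].

## 2 Setup and Optimization with Weak Learners

Let $\mathcal H$ be a real Hilbert space. Let $L:\mathcal H\to\mathbb R$ be convex and twice differentiable, with positive definite, boundedly invertible Hessians. Write
$$\|v\|_F^2=\langle v,\nabla^2L(F)v\rangle,\qquad \lambda(F)^2=\langle\nabla L(F),\nabla^2L(F)^{-1}\nabla L(F)\rangle .$$

**Definition 2.1 (Semi-strong self-concordance [3]).** The loss is *$C$-SSC* if, for all $F,F',v$,
$$\bigl|\|v\|_{F'}^2-\|v\|_F^2\bigr|\le C\,\|F'-F\|_F\,\|v\|_F^2. \tag{1}$$

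Since Hessians are self-adjoint, this is the operator-norm condition of [1, 3]. Integrating it twice gives
$$L(F+f)\le L(F)+\langle\nabla L(F),f\rangle+\tfrac12\|f\|_F^2+\tfrac C6\|f\|_F^3. \tag{2}$$

### 2.1 Weak Newton steps

Let $\mathcal F\subseteq\mathcal H$ be closed under scalar multiplication, and put $g_k=\nabla L(F_k)$. The weak Newton direction $f^{\rm wN}_{k+1}$ minimizes $\langle g_k,f\rangle+\frac12\|f\|_{F_k}^2$ over $\mathcal F$. As in [1], the minimum is assumed to be attained. Let $\Theta_k\in[0,1]$ be the cosine, in the norm $\|\cdot\|_{F_k}$, between the weak and exact Newton directions.

By [1, Proposition 2.5], the weak direction lies on a line that attains
$$\delta_k:=\max_{f\in\mathcal F\setminus\{0\}}\frac{|\langle g_k,f\rangle|}{\|f\|_{F_k}},$$
and
$$\|f^{\rm wN}_{k+1}\|_{F_k}=\delta_k=\Theta_k\lambda(F_k),\qquad -\langle g_k,f^{\rm wN}_{k+1}\rangle=\delta_k^2. \tag{3}$$

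**Definition 2.2 (The two schemes).** *Weak-AICN* [1], with learning rate $\eta\in(0,1]$ and any valid SSC constant $C$, is
$$F_{k+1}=F_k+\eta\alpha_kf^{\rm wN}_{k+1},\qquad \alpha_k=\frac2{1+\sqrt{1+2C\delta_k}}.$$
Its stepsize satisfies $\alpha_k+\frac C2\alpha_k^2\delta_k=1$. *Weak-LS* instead minimizes $L$ on the line $F_k+\mathbb Rf^{\rm wN}_{k+1}$. In statements about weak-LS we set $\eta=1$.

### 2.2 Normalization

Write $\Delta_k=L(F_k)-\inf L$ and $\bar\eta=\eta(2-\eta)\in[\eta,2\eta]$. Replacing $L$ by $C^2L$ makes the SSC constant $1$ and changes neither the iterates nor the angles. We therefore state results for $C=1$. For general $C$, replace $\Delta_k,\varepsilon,D$ by $C^2\Delta_k,C^2\varepsilon,CD$.

## 3 Global Complexity of AICN with Weak Learners

The upper bounds are proved in Appendix A, and the lower bounds in Appendices B and C.

### 3.1 Semi-strong Self-concordance and Hessian Dominance

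Condition (1) limits how fast curvature can grow. With the two points exchanged, it also limits how fast curvature can decay: at local distance $t$, a fraction of order $(1+t)^{-2/3}$ remains.

**Proposition 3.1 (Automatic dominance and radius).** A $1$-SSC loss has a unique minimizer $F^*$. For every $F$, with $\Delta=L(F)-L(F^*)$,
$$\lambda(F)^2\ge\frac{4\Delta}{2+\sqrt\Delta},\qquad \|F-F^*\|_F\le3\max\{\Delta^{1/2},\Delta^{3/4}\}.$$

Both schemes decrease the loss. Hence the bounded-radius assumption [1, Assumption 3.9] and Hessian dominance [1, Definition 3.12] always hold along their iterates.

### 3.2 Global Convergence

To handle varying angles we use the power mean
$$\widehat\Theta_k=\Bigl(\frac1k\sum_{i<k}\Theta_i^{3/2}\Bigr)^{2/3},$$
which is at least the arithmetic mean. Bounds that divide by $\widehat\Theta_k=0$ are read as $+\infty$.

**Lemma 3.2.** Let $w:(0,\infty)\to(0,\infty)$ be nonincreasing, and let $k\ge1$. Suppose that $\Delta_0\ge\dots\ge\Delta_k\ge\varepsilon>0$ and $\Theta_i\in[0,1]$ satisfy
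$$\bar\eta\,\Theta_i^2\le(\Delta_i-\Delta_{i+1})\bigl(w(\Delta_i)+\Theta_i^{1/2}w(\Delta_i)^{3/4}\bigr)\qquad(i<k).$$
If $A\ge\int_\varepsilon^{\Delta_0}w$ and $B\ge\int_\varepsilon^{\Delta_0}w^{3/4}$, then
$$\bar\eta\sum_{i<k}\Theta_i^2\le A+B
\qquad\text{and}\qquad
k\le\frac9{8\bar\eta}\Bigl(\frac A{\widehat\Theta_k^2}+\frac B{\widehat\Theta_k^{3/2}}\Bigr). \tag{4}$$

**Theorem 3.3 (Global convergence).** Run weak-AICN or weak-LS on a $1$-SSC loss. Let $D\ge\sup_k\|F_k-F^*\|_{F_k}$, where the supremum is finite by Proposition 3.1. Put $G=\min\{\Delta_0,D^{4/3}\}$ and
$$A(\varepsilon)=\ln_+\frac G\varepsilon+3\min\Bigl\{G^{1/2},\frac{D^2}\varepsilon\Bigr\},\qquad
B(\varepsilon)=\min\Bigl\{4G^{1/4}+5G^{5/8},\frac{4D^{3/2}}{\sqrt\varepsilon}\Bigr\},$$
where $\ln_+=\max\{\ln,0\}$. If $k\ge1$ and $\Delta_k\ge\varepsilon>0$, then both inequalities in (4) hold with $A=A(\varepsilon)$ and $B=B(\varepsilon)$.

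**Corollary 3.4 (Rates).** In the same setting, let $S=4G^{1/4}+3G^{1/2}+5G^{5/8}$.

1. For every $k\ge1$,
$$\Delta_k\le\max\Bigl\{\frac{81D^3}{\bar\eta^2\widehat\Theta_k^3k^2},\ \frac{5D^2}{\bar\eta\,\widehat\Theta_k^2k}\Bigr\}.$$
2. Once $\bar\eta\sum_{i<k}\Theta_i^2>S$,
$$\Delta_k\le G\exp\Bigl(S-\eta(2-\eta)\sum_{i<k}\Theta_i^2\Bigr).$$

To compare with [1], suppose $D\ge1$. Then $A(\varepsilon)\le4D^{4/3}/\sqrt\varepsilon$. For angles at least $\theta$, our iteration bound is therefore $\mathcal O(D^{-1/6}+\theta^{1/2})$ times that of [1] at every accuracy. As $\varepsilon\to0$, the dependence $\varepsilon^{-1/2}$ becomes $\ln(1/\varepsilon)$.

### 3.3 Matching Lower Bounds

An *instance* consists of a $1$-SSC loss on some $\mathbb R^d$, a starting point, and the coordinate family $\mathcal F=\{se_i:s\in\mathbb R,\ 1\le i\le d\}$. Each statement below holds for weak-AICN with any given $\eta\in(0,1]$, and also for weak-LS. The instance may depend on the scheme.

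A quadratic accounts for the logarithmic term. Letting $\theta\to0$ in the next result also shows that the coefficient $\eta(2-\eta)$ in Corollary 3.4 cannot be increased.

**Proposition 3.5 (Linear phase).** Given $\theta\in(0,1)$, $\Delta_0>0$ and $N\ge1$, there is a quadratic instance with initial gap $\Delta_0$ such that
$$\Theta_k=\theta,\qquad\Delta_{k+1}\ge(1-\bar\eta\theta^2)\Delta_k\qquad(k<N).$$

For the polynomial terms we build a loss whose curvature is of order one along a long helical curve and much smaller far from it. The greedy rule is made to follow this curve. The Hessian at each iterate then overstates the curvature of the loss as a whole, and the steps stay short.

**Proposition 3.6 (Slow phase).** There is an absolute constant $b\ge1$ with the following property. For $0<\theta\le1/b$, $u\ge1$ and $u^{1/2}\le R\le u^{3/4}$, there are an instance and an integer
$$N\ge\frac1{b\eta}\Bigl(\frac{R^2}{u\,\theta^2}+\frac{R^{3/2}}{u^{1/2}\theta^{3/2}}\Bigr)$$
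such that $u\le\Delta_N\le\Delta_0\le bu$, $\ \sup_k\|F_k-F^*\|_{F_k}\le bR$, and $\Theta_k\ge\theta$ for $k<N$.

**Theorem 3.7 (Tightness).** There is an absolute constant $c>0$ with the following property. Let
$$\bar\Delta\ge1,\qquad D\ge1,\qquad0<\theta\le c,\qquad0<\varepsilon\le c\min\{\bar\Delta,D^2\}.$$
Define $G,A,B$ as in Theorem 3.3, with $\bar\Delta$ in place of $\Delta_0$. Then there are an instance and an integer
$$N\ge\frac c\eta\Bigl(\frac{A(\varepsilon)}{\theta^2}+\frac{B(\varepsilon)}{\theta^{3/2}}\Bigr)$$
such that $\Delta_0\le\bar\Delta$, $\ \sup_k\|F_k-F^*\|_{F_k}\le D$, $\ \Theta_k\ge\theta$ for $k<N$, and $\Delta_N\ge\varepsilon$.

This matches (4) up to an absolute factor. For $\varepsilon\le G$ the two polynomial terms cross at $\theta\approx G^{-1/4}$. Above this value $G^{5/8}\theta^{-3/2}$ dominates, and below it $G^{1/2}\theta^{-2}$ dominates.

## 4 Applications

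### 4.1 Newton boosting

If the scalar loss is $C_l$-SSC, the empirical risk on $n$ samples is $\sqrt n\,C_l$-SSC [1, Theorem 4.1]. Corollary 3.4 then gives convergence whenever $\sum_k\Theta_k^2=\infty$, and a linear rate whenever the average squared angle stays bounded away from zero.

The proof uses the weak learner only through (3), so the family may change between iterations. This covers greedily grown trees with Newton leaf values, since these values minimize the quadratic model over functions that are constant on the chosen leaves.

### 4.2 Newton coordinate descent and exact AICN

The instances of Theorem 3.7 are runs of the coordinate method of [1, Section 4.2], so the bounds are tight for that method. At the other extreme, take $\mathcal F=\mathcal H$ and $\eta=1$. Theorem 3.3 shows that AICN brings $C^2\Delta_k$ below any fixed constant in $\mathcal O(1+(CD)^{5/6})$ iterations. The rate in [3] gives $\mathcal O(1+(CD)^{3/2})$.

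### 4.3 Adaptive weak-AICN

The backtracking scheme weak-AdaAICN of [1] computes its stepsize $\alpha$ from an estimate that is at most $C:=2\max\{C_0,C_{\rm ssc}\}$. Here $C_0$ is the initial guess and $C_{\rm ssc}$ is the true constant. It accepts $\alpha$ when
$$L(F_k+\alpha f^{\rm wN}_{k+1})\le L(F_k)-\tfrac16\alpha(4-\alpha)\delta_k^2.$$
Since $\alpha_k\le\alpha\le1$, convexity shows that the step $\eta\alpha f^{\rm wN}_{k+1}$ lowers the loss by at least $\frac\eta2\alpha_k\delta_k^2$. This is inequality (5) below with $\eta$ in place of $\bar\eta$. Theorem 3.3 and Corollary 3.4 hold for the adaptive scheme after the same replacement.

## Limitations

The lower bound requires $\theta$ to be below a small absolute constant, so it says nothing about exact Newton directions. Its dimension grows with the number of iterations, and its losses are not empirical risks fitted by trees. It concerns only the two schemes of Definition 2.2. With exact Newton systems, for example, path-following reaches the local region in $\widetilde{\mathcal O}(\sqrt{C^2\Delta_0})$ steps [15]. Finally, Appendix A.1 shows that SSC forces superlinear growth, which excludes the unregularized logistic and Charbonnier losses.

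## Conclusion

Under semi-strong self-concordance alone, weak-AICN converges linearly in the accumulated squared cosine angle. For weak learners, its worst-case complexity is a logarithmic term plus a term of order $\eta^{-1}(G^{5/8}\theta^{-3/2}+G^{1/2}\theta^{-2})$. Coordinate weak learners attain this order, with or without exact line search.

## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Automatic Dominance and Radius

*Proof of Proposition 3.1.* Fix $F$ and $v$ with $\|v\|_F=1$, and let $h(t)=\|v\|_{F+tv}^2$ for $t\ge0$. Applying (1) with base point $F+tv$ and second point $F$ gives
$$1\le h(t)+t\,h(t)^{3/2}.$$
The right side increases with $h(t)$. Put $s=1+3t/2$. At $h(t)=s^{-2/3}$ the right side equals $s^{-2/3}+\frac23(1-1/s)$, which is at most $1$ by the AM–GM inequality. Hence
$$h(t)\ge(1+3t/2)^{-2/3}.$$

Integrating twice, with $\lambda=\lambda(F)$, gives
$$L(F+tv)\ge L(F)-\lambda t+\varphi(t),\qquad\varphi(t)=(1+3t/2)^{4/3}-1-2t.$$
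Thus $L$ is coercive. Being continuous and strictly convex, it has a unique minimizer. The inverse of $\varphi'$ is $s\mapsto s+s^2/2+s^3/12$, so
$$\Delta\le\sup_{t\ge0}\bigl(\lambda t-\varphi(t)\bigr)=\frac{\lambda^2}2+\frac{\lambda^3}6+\frac{\lambda^4}{48}=:U.$$
Comparing coefficients shows $(\lambda/3+\lambda^2/24)^2\le U/4$. Therefore $2U\le\lambda^2(1+\sqrt U/2)$. The first claim follows because $U\mapsto4U/(2+\sqrt U)$ is increasing.

For the second claim, let $R=\|F-F^*\|_F>0$ and $v=(F^*-F)/R$. The derivative of $L(F+tv)$ vanishes at $t=R$, so
$$\Delta=\int_0^Rt\,h(t)\,dt\ge\frac{R^2}{2(1+3R/2)^{2/3}}\ge\frac14\min\{R^2,R^{4/3}\}.$$
This gives the stated bound on $R$. ∎

### A.2 Proof of the Recurrence Lemma

*Proof of Lemma 3.2.* Fix $\theta>0$. For each $i$ with $\Theta_i>0$, multiply the hypothesis by $\min\{1,\sqrt{\theta/\Theta_i}\}$. Since $w$ is nonincreasing, summing gives
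$$\bar\eta\sum_{i<k}\min\{\Theta_i^2,\theta^{1/2}\Theta_i^{3/2}\}\le\int_\varepsilon^{\Delta_0}\bigl(w+\theta^{1/2}w^{3/4}\bigr)\le A+\theta^{1/2}B.$$
The choice $\theta=1$ proves the first inequality.

For the second, take $\theta=\widehat\Theta_k$ and $x_i=(\Theta_i/\theta)^{3/2}$, so that $\sum_i x_i=k$. We have $x-x^{4/3}\le27/256<1/9$ for $x\ge0$. The left side above is therefore
$$\bar\eta\theta^2\sum_{i<k}\min\{x_i^{4/3},x_i\}\ge\tfrac89\bar\eta\theta^2k.\qquad∎$$

### A.3 Proof of Global Convergence

*Proof of Theorem 3.3.* We begin with the descent estimate from the proof of [1, Theorem 3.13]. By (2), (3) and the stepsize identity,
$$\Delta_i-\Delta_{i+1}\ge\eta\alpha_i\delta_i^2\Bigl(1-\frac{\eta\alpha_i}2-\frac{\eta^2(1-\alpha_i)}3\Bigr)\ge\frac{\bar\eta}2\alpha_i\delta_i^2. \tag{5}$$
Weak-LS decreases the loss at least as much as the weak-AICN step with $\eta=1$, so it also satisfies (5).

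Write $\lambda_i=\lambda(F_i)$. From $1/\alpha_i\le1+\sqrt{\delta_i/2}$ and $\delta_i=\Theta_i\lambda_i$ we obtain
$$\bar\eta\Theta_i^2\le(\Delta_i-\Delta_{i+1})\Bigl(\frac2{\lambda_i^2}+\Theta_i^{1/2}\Bigl(\frac2{\lambda_i^2}\Bigr)^{3/4}\Bigr).$$
Convexity gives $\Delta_i\le\lambda_iD$. Together with Proposition 3.1, this yields $2/\lambda_i^2\le w(\Delta_i)$ for
$$w(u)=\min\Bigl\{\frac1u+\frac1{2\sqrt u},\ \frac{2D^2}{u^2}\Bigr\}.$$
Lemma 3.2 applies, and it remains to bound the two integrals.

The second entry of the minimum gives
$$\int_\varepsilon^\infty w\le\frac{2D^2}\varepsilon,\qquad\int_\varepsilon^\infty w^{3/4}\le\frac{4D^{3/2}}{\sqrt\varepsilon}. \tag{6}$$
Alternatively, split the range at $G$. Below $G$, the first entry bounds the two integrals by $\ln_+(G/\varepsilon)+G^{1/2}$ and $4G^{1/4}+G^{5/8}$, respectively. There is a part above $G$ only if $G=D^{4/3}$. By (6), that part contributes at most $2G^{1/2}$ and $4G^{5/8}$. The integrals are thus at most $A(\varepsilon)$ and $B(\varepsilon)$. ∎

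*Proof of Corollary 3.4.* Assume $\Delta_k>0$ and take $\varepsilon=\Delta_k$. Apply the second inequality of Lemma 3.2 with the bounds (6). One of its two terms is at least $k/2$, which gives part 1. The first inequality in Theorem 3.3 gives $\bar\eta\sum_{i<k}\Theta_i^2\le\ln_+(G/\Delta_k)+S$, which gives part 2. ∎

## Appendix B. Construction of the Hard Losses

The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide absolute constants. We write $\nabla^2V(x)[v]$ for the Hessian quadratic form, and we fix $K=10^4$.

### B.1 A loss with high curvature along a curve

**Lemma B.1.** Let $M\ge1$ be an integer and $\mu=K^{-2M}$. There are:

- a Euclidean space $E=\mathbb R\oplus E'$, with points $x=(t,z)$;
- a smooth curve $\gamma(t)=(t,z(t))$ whose first three derivatives have norm at most $2$;
- a smooth function $V(x)=\frac\mu2t^2+V_0(x)$,

with the following properties.

(a) $V$ is $O(1)$-SSC and $\mu I\lesssim\nabla^2V\lesssim I$. On the tube $\Omega=\{x:|x-\gamma(t)|\le1\}$ we have $\nabla^2V\gtrsim I$.

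(b) $|\nabla V_0(\gamma(t))|\lesssim\mu^{-1/2}$ for all $t$.

(c) For each $a\in\mathbb R$, an affine isometry of $E$ adds $a$ to the first coordinate, maps every $\gamma(t)$ to $\gamma(t+a)$, and preserves $V_0$.

*Proof.* **1. Definitions.** Let $E'=\mathbb C^M$, viewed as a real space with coordinates indexed by $0\le i<M$. Set
$$h_j=K^{-2j},\qquad\rho_j=K^{3j},\qquad z_i(t)=\rho_{i+1}\exp(\mathrm it/\rho_{i+1}).$$
For $v=(v_t,v_0,\dots,v_{M-1})$ and $0\le j\le M$, define the seminorm
$$[v]_j^2=v_t^2+\sum_{j\le i<M}(2^{j-i}+2^{i-M})|v_i|^2.$$
The norm of $E$ is $|v|=[v]_0$. The weights in each sum total at most $3$, so $[\dot\gamma]_j\le2$ and $[\gamma^{(l)}]_j\le\sqrt3\,\rho_{j+1}^{1-l}$ for $l=2,3$. For $j<M$,
$$[v]_{j+1}^2\le2[v]_j^2,\qquad|v_j|^2\le[v]_j^2\le[v]_{j+1}^2+2|v_j|^2. \tag{7}$$

Fix a smooth $\beta:[0,\infty)\to\mathbb R$ that equals $s^2/2$ on $[0,1]$, is constant on $[K^3/4,\infty)$, and satisfies $0\le\beta'\le2$ and $\beta''\ge-16K^{-3}$. Such a function is obtained by letting $\beta'$ decrease slowly to zero over $[2,K^3/4]$. Define
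$$s_j(x)=[x-\gamma(t)]_j,\qquad P_j=h_j\rho_j^2\,\beta(s_j/\rho_j),\qquad V_0=\sum_{j<M}\Bigl(\frac{h_j}2|z_j|^2+P_j\Bigr).$$

Translating $t$ by $a$ and rotating each $z_i$ through the angle $a/\rho_{i+1}$ proves (c). On the curve, $\nabla P_j=0$. Hence
$$|\nabla V_0(\gamma(t))|^2\le\sum_{i<M}2^{M-i}(h_i\rho_{i+1})^2\lesssim K^{2M},$$
which proves (b).

**2. Estimates at one scale.** The derivative of $x\mapsto x-\gamma(t)$ sends $v$ to $\tilde v=v-v_t\dot\gamma(t)$. By Cauchy–Schwarz, $[\tilde v]_j\le2[v]_j$, so $s_j$ is $2$-Lipschitz for $[\cdot]_j$. The second derivative of the same map is $-v_t^2\ddot\gamma(t)$.

Relative to $[\cdot]_j$, the radial function $h_j\rho_j^2\beta([\cdot]_j/\rho_j)$ has gradient norm at most $2h_j\rho_j$. Its Hessian eigenvalues have the form $h_j\beta''(s)$ or $h_j\beta'(s)/s$. The chain rule gives
$$\nabla^2P_j(x)[v]\ge\mathbf 1_{\{s_j(x)\le\rho_j\}}\,h_j[\tilde v]_j^2-68K^{-3}h_j[v]_j^2. \tag{8}$$
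For $l=1,2,3$, the $l$-th derivative of $(x-\gamma(t))/\rho_j$ is $O(\rho_j^{-l})$ in this seminorm. Therefore
$$|\nabla^2P_j(x)[v]|\lesssim h_j[v]_j^2,\qquad
|\nabla^2P_j(x')[v]-\nabla^2P_j(x)[v]|\lesssim\frac{[x'-x]_j}{\rho_j}\,h_j[v]_j^2. \tag{9}$$
Moreover, $\nabla^2P_j(x)=0$ when $s_j(x)\ge\rho_{j+1}/4$.

**3. Convexity.** Fix $x$, and let $J$ be the least index with $s_J(x)\le\rho_J$. It exists because $s_M=0$. For $j\le J-2$, (7) gives $s_j(x)>\rho_{j+1}/\sqrt2$, so $\nabla^2P_j(x)=0$. Put
$$Q(v)=h_J[v]_J^2+\sum_{i<M}h_i|v_i|^2.$$
By (7), $h_j[v]_j^2\le(2/K^2)^{j-J}Q(v)$ for $j\ge J$, and $h_{J-1}[v]_{J-1}^2\le K^2Q(v)$ if $J\ge1$. Summing these bounds, and separately iterating the last inequality of (7), we get
$$\sum_{j\ge\max\{J-1,0\}}h_j[v]_j^2\le2K^2Q(v),\qquad[v]_j^2\le\frac{2Q(v)}{h_J}\quad(j\le J). \tag{10}$$
Combining (8) and (10),
$$\nabla^2V(x)[v]\ge h_J[\tilde v]_J^2+\mu v_t^2+\sum_{i<M}h_i|v_i|^2-\frac{136}KQ(v).$$

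If $J=M$, the positive terms sum to $Q(v)$. If $J<M$, then $|\dot z_J|=1$ gives $|v_t|\le[\tilde v]_J+|v_J|$. Hence
$$[v]_J^2\le2[\tilde v]_J^2+8v_t^2\le18\bigl([\tilde v]_J^2+|v_J|^2\bigr),$$
and the positive terms sum to at least $Q(v)/19$. In both cases,
$$\nabla^2V(x)[v]\ge Q(v)/30\ge h_J|v|^2/60. \tag{11}$$
Since $h_J\ge\mu$, and $J=0$ on $\Omega$, this proves the lower bounds in (a). The upper bound follows from (9), $[v]_j^2\le2^j|v|^2$ and $h_i\le2^{-i}$.

**4. Semi-strong self-concordance.** Let $x'$ be arbitrary, and put $\varrho=Q(x'-x)^{1/2}$. By (11), it suffices to show
$$|\nabla^2V(x')[v]-\nabla^2V(x)[v]|\lesssim\varrho\,Q(v).$$
For $j\ge J-1$, (10) and $\rho_j^{-1}\le h_j^{1/2}$ give $[x'-x]_j/\rho_j\lesssim\varrho$. By (9) and (10), these scales contribute $O(\varrho\,Q(v))$ in total.

A scale $j\le J-2$ contributes only if $s_j(x')<\rho_{j+1}/4$. In that case, repeated use of (7) gives $s_{J-1}(x')\le\rho_{J-1}/2$. Since $s_{J-1}(x)>\rho_{J-1}$, it follows that $[x'-x]_{J-1}\ge\rho_{J-1}/4$. Thus
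$$\varrho\gtrsim h_{J-1}^{1/2}\rho_{J-1}\gtrsim1/h_J.$$
By (9) and (10), the total contribution of these scales is then at most a constant times
$$\sum_{j\le J-2}h_j[v]_j^2\lesssim Q(v)/h_J\lesssim\varrho\,Q(v).\qquad∎$$

### B.2 Prescribing gradients and Hessians along a path

We now add one coordinate for each iterate. These coordinates control the cosine angle and determine which weak learner is selected.

**Lemma B.2.** Take $E,\gamma,V,\mu$ from Lemma B.1. There are absolute constants $\kappa\in(0,1]$ and $C_1\ge1$ with the following property. Let $r,\Lambda>0$, and let $t_0<\dots<t_{N+1}$ have consecutive gaps at most $r/2$. Let $e_0,\dots,e_{N+1}$ be the standard basis of $\mathbb R^{N+2}$, and put
$$F_k=(\gamma(t_k),re_k),\qquad\sigma_{jk}=\min\{1,r+|t_j-t_k|\},$$
$$\mathsf H_t[v]=\nabla^2V(\gamma(t))[v]+\kappa|v-v_t\dot\gamma(t)|^2.$$
Then some $C_1$-SSC loss $L$ on $E\oplus\mathbb R^{N+2}$ satisfies the following.

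(a) $\nabla L(F_j)=\bigl(\nabla V(\gamma(t_j))-\Lambda\nabla t,\ (r+r^2/4)e_j\bigr)$.

(b) $\|(v,y)\|_{F_j}^2=\mathsf H_{t_j}[v]+\sum_k(1+a_{jk})y_k^2$, where $0\le a_{jk}\le1$. For $k\le N$,
$$a_{kk}=a_{k,k+1}=0,\qquad a_{jk}+a_{j,k+1}\gtrsim\sigma_{jk}\quad(j\ne k).$$

(c) $\nabla^2L\gtrsim\mu I$, and $\|F-F^*\|_F^2\lesssim(L(F)-L(F^*))/\mu$ for all $F$.

(d) $L(x,y)\ge L(x,0)$, and $L(\gamma(t),0)=\frac\mu2t^2-\Lambda t+\text{const}$.

*Proof.* **1. The base loss.** Define $\chi$ by $\chi(0)=\chi'(0)=0$ and
$$\chi''(s)=1+\max\{0,\min\{s,r-s\}\}.$$
Then $\chi'(r)=r+r^2/4$ and $\chi''(0)=\chi''(r)=1$. Also $s^2\chi''(s)\le6\chi(s)$. On $[0,r]$ this follows from concavity of $\chi''$, and elsewhere from $\chi(s)\ge s^2/2$.

Since $\chi''\ge1$ is $1$-Lipschitz, $\sum_k\chi(y_k)$ is $1$-SSC. Direct sums and linear terms preserve (1). Hence
$$L_0(x,y)=V(x)-\Lambda t+\sum_k\chi(y_k)$$
is $O(1)$-SSC.

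**2. A perturbation of the Hessian.** Let $Z_0=F_0$, and let $Z_k=(F_{k-1}+F_k)/2$ for $k\ge1$. Fix a smooth $\zeta:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[6/5,\infty)$. For $F=(x,y)$, set
$$\psi_k(F)=\frac s{1+s}\,\zeta(s/r)\quad\text{with }s=|F-Z_k|,\qquad Y(F)=\frac12\sum_ky_k^2\,\psi_k(F).$$

For $l=1,2,3$ we have $\|\nabla^l\psi_k\|\lesssim\min\{s^{1-l},s^{-l}\}$. These derivatives vanish unless $s\ge r$, and in that case $|y|\le s+r\le2s$. For $y\ne0$ it follows that
$$\|\nabla^l\psi_k\|\lesssim\min\{|y|^{1-l},|y|^{-l}\}.$$
The product rule and Cauchy–Schwarz now give
$$\|\nabla^2Y\|\lesssim1+|y|\max_k\|\nabla\psi_k\|+|y|^2\max_k\|\nabla^2\psi_k\|\lesssim1,$$
$$\|\nabla^3Y\|\lesssim\sum_{l=1}^3|y|^{l-1}\max_k\|\nabla^l\psi_k\|\lesssim1.$$
The bounds extend to $y=0$ by continuity. Since $Y\ge0$ has bounded Hessian, we also have $|\nabla Y|^2\lesssim Y$.

Fix a smooth nondecreasing $\Phi$ with $\Phi(s)=s$ for $s\le1/4$ and $\Phi$ constant for $s\ge1/2$. Define
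$$W=\Phi\bigl(\tfrac12|x-\gamma(t)|^2+Y\bigr),\qquad L=L_0+\kappa W.$$
Where the argument of $\Phi$ is at most $1/2$, we have $x\in\Omega$, and the first three derivatives of that argument are $O(1)$. So $\nabla^2W$ is $O(1)$, is $O(1)$-Lipschitz, and vanishes for $x\notin\Omega$.

**3. Semi-strong self-concordance.** In this step, local norms refer to $L_0$. We have $\nabla^2L_0\gtrsim I$ for $x\in\Omega$. A small absolute $\kappa$ therefore ensures that, everywhere,
$$\tfrac12\nabla^2L_0\preceq\nabla^2L\preceq\tfrac32\nabla^2L_0.$$
Let $\varrho=\|F'-F\|_F$. If neither point has its $E$-component in $\Omega$, then $\nabla^2W$ vanishes at both. Otherwise, (1) for $L_0$ gives $|v|^2\lesssim(1+\varrho)\|v\|_F^2$ for all $v$. Hence
$$|\nabla^2W(F')[v]-\nabla^2W(F)[v]|\lesssim\min\{1,\varrho\sqrt{1+\varrho}\}\,(1+\varrho)\|v\|_F^2\lesssim\varrho\|v\|_F^2.$$
Thus $L$ is $C_1$-SSC for an absolute $C_1\ge1$.

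**4. Properties (a)–(d).** We have $|F_k-F_{k-1}|^2\le3r^2$, so $\psi_k$ vanishes near $F_k$ and, if $k\ge1$, near $F_{k-1}$. At $F_j$, all coordinates $y_k$ with $k\ne j$ are zero. Therefore $Y$ and $\nabla Y$ vanish at $F_j$, and the Hessian of $Y$ there is $\sum_k\psi_k(F_j)\,dy_k^2$. This proves (a). It also proves the formula in (b), with $a_{jk}=\kappa\psi_k(F_j)$ and $a_{kk}=a_{k,k+1}=0$.

If $j\ne k$, some $i\in\{k,k+1\}$ satisfies $j\notin\{i-1,i\}$. The $y$-coordinates give $|F_j-Z_i|\ge\sqrt{3/2}\,r>6r/5$. The $t$-coordinate gives $|F_j-Z_i|\ge|t_j-t_k|-r$. Hence $\psi_i(F_j)\gtrsim\sigma_{jk}$, which completes (b).

Since $Y\ge0$ and $Y(x,0)=0$, we have $L(x,y)\ge L(x,0)+\sum_k\chi(y_k)$. With Lemma B.1(c), this gives (d). It also shows that $F^*$ has zero $y$-component and that $\sum_k\chi(y_k)\le L(F)-L(F^*)$. Step 3 gives $\nabla^2L\gtrsim\mu I$, so
$$\|F-F^*\|_F^2\lesssim|F-F^*|^2+\sum_k\chi''(y_k)y_k^2\lesssim\frac{L(F)-L(F^*)}\mu.$$
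This proves (c). ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Reduction to coordinate weak learners

**Lemma C.1.** Let $f_0,\dots,f_N$ be linearly independent vectors in a finite-dimensional space, and let $F_0,\dots,F_N$ be points. Suppose that, for each $j<N$:

- $f_j$ is the unique maximizer of $|\langle\nabla L(F_j),f\rangle|/\|f\|_{F_j}$ among $f_0,\dots,f_N$;
- the step of the scheme along $f_j$ leads from $F_j$ to $F_{j+1}$.

Then, after a linear change of variables, $F_0,\dots,F_N$ are the iterates of the scheme with the coordinate family. The SSC constant, gaps, local radii and angles are unchanged.

*Proof.* Complete the vectors to a basis by vectors $v_i$, and replace each $v_i$ by $f_N+sv_i$ with $s>0$. The result is still a basis. The direction $f_N$ loses each of the finitely many comparisons strictly, so the new directions do too when $s$ is small. Use this basis as coordinates. All the listed quantities are invariant under invertible linear maps. ∎

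### C.2 Proof for the Linear Phase

*Proof of Proposition 3.5.* Take $L(F)=\frac12|F|^2$ on $\mathbb R^{N+2}$ and $F_0=\sqrt{2\Delta_0}\,e_0$. With $\widehat F_k=F_k/|F_k|$, define for $k\le N$
$$f_k=-\theta\widehat F_k+\sqrt{1-\theta^2}\,e_{k+1},\qquad F_{k+1}=F_k+a_k\theta|F_k|\,f_k.$$
For weak-AICN, $a_k=\eta\alpha_k$, computed from $\delta_k=\theta|F_k|$. For weak-LS, $a_k=1$. These are the steps of the schemes along the unit vectors $f_k$, and
$$|F_{k+1}|^2=\bigl(1-a_k(2-a_k)\theta^2\bigr)|F_k|^2\ge(1-\bar\eta\theta^2)|F_k|^2.$$

We have $|\langle\widehat F_j,f_j\rangle|=\theta$. For $k>j$,
$$|\langle\widehat F_j,f_k\rangle|=\theta|\langle\widehat F_j,\widehat F_k\rangle|<\theta,$$
because $F_k$ has a nonzero $e_k$-component and $F_j$ does not. For $k<j$, the projection of $F_j$ onto $\operatorname{span}(e_0,\dots,e_{k+1})$ is a multiple of $F_{k+1}$. Hence
$$|\langle\widehat F_j,f_k\rangle|\le|\langle\widehat F_{k+1},f_k\rangle|=\frac{\theta(1-a_k)}{\sqrt{1-a_k(2-a_k)\theta^2}}<\theta.$$
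The $f_k$ are linearly independent, so Lemma C.1 applies. ∎

### C.3 Proof for the Slow Phase

*Proof of Proposition 3.6.* We construct a $C_1$-SSC loss, run weak-AICN with $C=C_1$, and normalize at the end. Let $\xi\in(0,1/8]$ be a sufficiently small absolute constant, and let $0<\vartheta\le\xi$. Implied constants in Steps 1–4 depend on neither $\xi$ nor $\vartheta$.

**1. Parameters.** Let $M\ge1$ be least with $K^{2M}\ge R^2/u$. Set
$$\mu=K^{-2M},\qquad\Lambda=\frac{Ku}{\xi R},\qquad T=\frac{\xi\Lambda}\mu.$$
The assumptions on $R$ give $R^2/u\le1/\mu\le K^2R^2/u$ and $\xi\Lambda\ge\mu^{-1/2}\ge1$. Thus $T\ge1$, and Lemma B.1(b) gives
$$|\nabla V(\gamma(t))|\lesssim\xi\Lambda\qquad(0\le t\le T). \tag{12}$$

For $r>0$ write
$$m=r^2+r^3/4,\qquad\bar\tau=\vartheta r,\qquad\Psi(s)=\frac s\eta+\frac{C_1s^{3/2}}{2\eta^2}.$$
Choose $r>0$ so that
$$\Lambda\bar\tau=\Psi(2r^2)-m\quad\text{(weak-AICN)},\qquad\Lambda\bar\tau=m\quad\text{(weak-LS)}.$$
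After division by $r$, each right side increases from $0$ to $\infty$, so a solution exists. Since $\Psi(2r^2)\ge2m$, in the first case $\Psi(2r^2)\le2\Lambda\bar\tau$. In both cases,
$$m\le\Lambda\bar\tau,\qquad r\le2\eta\min\{\Lambda\vartheta,\sqrt{\Lambda\vartheta}\},\qquad\bar\tau\le\vartheta^2\Lambda\le\xi T. \tag{13}$$

**2. The equation for one step.** Define
$$p(\tau)=-\langle\nabla V_0(\gamma(t)),\gamma(t+\tau)-\gamma(t)\rangle,\qquad q(\tau)=\mathsf H_t[\gamma(t+\tau)-\gamma(t)].$$
By Lemma B.1(c), neither depends on $t$. Both vanish at $0$, with $|p'|\lesssim\xi\Lambda$ and $|q'(\tau)|\lesssim|\tau|$.

Consider any sequence $(t_k)$ allowed in Lemma B.2, together with its loss $L$. Put
$$\tau_k=t_{k+1}-t_k,\quad f_k=F_{k+1}-F_k,\quad n_{jk}=-\langle\nabla L(F_j),f_k\rangle,\quad d_{jk}=\|f_k\|_{F_j}.$$
Lemma B.2(a) gives
$$n_{jk}=\ell_{jk}+m(\mathbf 1_{j=k}-\mathbf 1_{j=k+1}),\qquad\ell_{jk}=\Lambda\tau_k-\langle\nabla V(\gamma(t_j)),\gamma(t_{k+1})-\gamma(t_k)\rangle. \tag{14}$$
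Using also Lemma B.2(b), we obtain
$$n_{kk}=(\Lambda-\mu t_k)\tau_k+p(\tau_k)+m,\qquad d_{kk}^2=2r^2+q(\tau_k),$$
$$n_{k+1,k}=(\Lambda-\mu t_{k+1})\tau_k-p(-\tau_k)-m.$$

The length $\varrho=\eta\alpha_k\delta_k$ of a weak-AICN step is the positive root of $\varrho/\eta+C_1\varrho^2/(2\eta^2)=\delta_k$. Along $f_k$ we have $\delta_k=|n_{kk}|/d_{kk}$. So the step equals $f_k$ if $n_{kk}=\Psi(d_{kk}^2)$. The weak-LS step along $f_k$ equals $f_k$ if $n_{k+1,k}=0$.

Each condition can be written as $\tau_k=\Gamma_{t_k}(\tau_k)$, where
$$\Gamma_t(\tau)=\bar\tau+\frac{\mu t\tau+\mathcal E(\tau)}\Lambda,\qquad
\mathcal E(\tau)=\begin{cases}\Psi(2r^2+q(\tau))-\Psi(2r^2)-p(\tau)&\text{(weak-AICN)},\\ \mu\tau^2+p(-\tau)&\text{(weak-LS)}.\end{cases}$$
The maps $\Gamma_t$ do not depend on the sequence $(t_k)$, so we may use them to define it.

**3. The trajectory.** Let $t\in[0,T]$ and $\tau\in[0,2\bar\tau]$. For weak-AICN,
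$$\Psi'(2r^2+q(\tau))\,|q'(\tau)|\lesssim\frac{\Psi(2r^2)}{r^2}\,\bar\tau\lesssim\Lambda\vartheta^2.$$
For weak-LS, $\mu\tau\lesssim\Lambda\vartheta^2$ by (13). In both cases $\Gamma_t(0)=\bar\tau$ and $|\Gamma_t'|\lesssim\xi$. For small $\xi$, the map $\Gamma_t$ is therefore a contraction of $[0,2\bar\tau]$ into itself. Also $|\Gamma_t-\Gamma_{t'}|\le2\xi\bar\tau|t-t'|/T$. Since $T\ge1$, the fixed points satisfy
$$\tau(t)=(1+O(\xi))\bar\tau,\qquad|\tau(t)-\tau(t')|\lesssim\xi\bar\tau\min\{1,|t-t'|\}. \tag{15}$$

Set
$$N=\lfloor T/(2\bar\tau)\rfloor-1,\qquad t_0=0,\qquad t_{k+1}=t_k+\tau(t_k)\quad(k\le N).$$
Then $N\gtrsim T/\bar\tau$, $\ t_{N+1}\le T$ and $\tau_k\le r/2$. Apply Lemma B.2 to this sequence. By (12), (14) and (15),
$$\ell_{jk}=(1+O(\xi))\Lambda\bar\tau,\qquad d_{kk}^2=(2+O(\xi^2))r^2. \tag{16}$$

**4. The greedy choice.** We claim that
$$\frac{|n_{jk}|}{d_{jk}}<\frac{n_{jj}}{d_{jj}}\qquad(0\le j,k\le N,\ j\ne k). \tag{17}$$

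For weak-LS we have $m=\Lambda\bar\tau$. Then (14) and (16) give $n_{jj}=(2+O(\xi))m$ and $|n_{jk}|\le(1+O(\xi))m$. Since $d_{jk}^2\ge2r^2$, the claim follows.

For weak-AICN, write $\sigma=\sigma_{jk}\in(0,1]$. We compare numerators and denominators separately. The bound $\nabla^2V\lesssim I$, together with (12) and $\xi\Lambda\ge1$, gives
$$|\nabla V(\gamma(t_j))-\nabla V(\gamma(t_k))|\lesssim\min\{|t_j-t_k|,\xi\Lambda\}\le\xi\Lambda\sigma.$$
Hence $|\ell_{jk}-\ell_{kk}|\lesssim\xi\sigma\Lambda\bar\tau$, and
$$|n_{jk}|\le\ell_{jk}+m\le(1+O(\xi\sigma))\,n_{kk}.$$

By Lemma B.1(a) and the bounds on $\gamma$, the form $\mathsf H_t$ is $O(1)$ and $O(1)$-Lipschitz in $t$. Lemma B.2(b) therefore gives
$$d_{jk}^2-d_{kk}^2\ge r^2(a_{jk}+a_{j,k+1})-O(\sigma\bar\tau^2)\ge c_1\sigma\,d_{kk}^2$$
for an absolute $c_1>0$ and all sufficiently small $\xi$.

Finally, (15) gives $|d_{kk}^2-d_{jj}^2|=|q(\tau_k)-q(\tau_j)|\lesssim\xi\sigma r^2$. Since $n_{kk}/d_{kk}=d_{kk}/\eta+C_1d_{kk}^2/(2\eta^2)$, it follows that
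$$n_{kk}/d_{kk}\le(1+O(\xi\sigma))\,n_{jj}/d_{jj}.$$
The three estimates combine to
$$\frac{|n_{jk}|}{d_{jk}}\le\frac{1+O(\xi\sigma)}{\sqrt{1+c_1\sigma}}\cdot\frac{n_{jj}}{d_{jj}}.$$
For small $\xi$, the first factor is below $1$ for every $\sigma\in(0,1]$. This proves (17).

The $y$-components $r(e_{k+1}-e_k)$ show that the $f_k$ are linearly independent. By Lemma C.1, $F_0,\dots,F_N$ is a run of the scheme with coordinate weak learners.

**5. Angles, gaps and length.** Now fix $\xi$, and let implied constants depend on it. Then $1/\mu\asymp R^2/u$ and $\Lambda\asymp u/R$.

By (12), (13) and Lemma B.2, we have $|\nabla L(F_k)|\lesssim\Lambda$ and $\nabla^2L(F_k)\gtrsim I$ for $k\le N$. Hence $\lambda(F_k)\lesssim\Lambda$. By (16), $\delta_k\gtrsim\Lambda\bar\tau/r=\Lambda\vartheta$, so $\Theta_k\gtrsim\vartheta$ for $k<N$. Taking $\vartheta$ to be a suitable absolute multiple of $\theta$ gives $\Theta_k\ge\theta$. The requirement $\vartheta\le\xi$ holds when $b$ is large.

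Lemma B.2(c) and monotonicity of the loss give
$$\Delta_0\lesssim\Lambda^2/\mu\lesssim u,\qquad\sup_{k\ge0}\|F_k-F^*\|_{F_k}\lesssim\sqrt{\Delta_0/\mu}\lesssim R.$$
Lemma B.2(d) gives
$$\Delta_N\ge L(\gamma(t_N),0)-L(\gamma(2T),0)\ge\Lambda T-2\mu T^2\ge\tfrac12\Lambda T\ge u.$$
By (13),
$$N\gtrsim\frac T{\vartheta r}\gtrsim\frac1{\eta\mu}\Bigl(\frac1{\vartheta^2}+\frac{\Lambda^{1/2}}{\vartheta^{3/2}}\Bigr)\gtrsim\frac1\eta\Bigl(\frac{R^2}{u\,\theta^2}+\frac{R^{3/2}}{u^{1/2}\theta^{3/2}}\Bigr).$$
Replacing $L$ by $C_1^2L$ makes the loss $1$-SSC. It multiplies gaps by $C_1^2\ge1$ and radii by $C_1$. All claims follow for a large absolute $b$. ∎

### C.4 Proof of Tightness

*Proof of Theorem 3.7.* Assume $c\le\min\{1/8,b^{-2}\}$. We produce two instances and use the one with the larger $N$.

First apply Proposition 3.5 with
$$\Delta_0=\tfrac12\min\{\bar\Delta,D^2\}\ge G/2,\qquad N=\Bigl\lfloor\frac{\ln(\Delta_0/\varepsilon)}{2\bar\eta\theta^2}\Bigr\rfloor.$$
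For a quadratic, $\|F_k-F^*\|_{F_k}^2=2\Delta_k\le D^2$. The inequality $1-x\ge e^{-2x}$ on $[0,1/2]$ gives $\Delta_N\ge\varepsilon$. Since $\Delta_0/\varepsilon\ge4$,
$$N\gtrsim\frac{1+\ln_+(G/\varepsilon)}{\eta\theta^2}. \tag{18}$$

Next put
$$G'=\min\{\bar\Delta/b,(D/b)^{4/3}\}\asymp G,\qquad u=\max\{\varepsilon,G'\},\qquad R=\min\{D/b,u^{3/4}\}.$$
If $u<1$, then $G\lesssim1$, and (18) already proves the theorem.

Suppose $u\ge1$. Then $bu\le\bar\Delta$, $\ bR\le D$ and $u\le(D/b)^2$. In particular $u^{1/2}\le R\le u^{3/4}$, so Proposition 3.6 gives an instance with the required gap, radius and angles.

If $u=G'$, then $R=u^{3/4}$. Otherwise $G'<u=\varepsilon\le\bar\Delta/b$, which forces $G'=(D/b)^{4/3}$ and $R=D/b$. In either case,
$$N\gtrsim\frac1\eta\left(\frac{\min\{G^{1/2},D^2/\varepsilon\}}{\theta^2}+\frac{\min\{G^{5/8},D^{3/2}/\sqrt\varepsilon\}}{\theta^{3/2}}\right). \tag{19}$$

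Since $G\ge1$, we have $B(\varepsilon)\le9\min\{G^{5/8},D^{3/2}/\sqrt\varepsilon\}$. The larger of (18) and (19) is therefore at least an absolute multiple of $\eta^{-1}\bigl(A(\varepsilon)\theta^{-2}+B(\varepsilon)\theta^{-3/2}\bigr)$. Decreasing $c$ if necessary completes the proof. ∎
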